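# GLOBAL AND FALSE MAXIMA OF THE LIKELIHOOD IN A MODEL OF CONDITIONAL INDEPENDENCE WITH RECORDS OF UNEQUAL LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An object has one of $K$ hidden states and is observed through binary features that are independent and identically distributed in each state. The number of features in a record, called its length, varies from object to object. Self-learning (the EM algorithm) is studied for the exact distribution of the records, and the model is assumed to be correct. If the lengths differ by at most one, then for every $K$ all local maxima of the likelihood are global, and self-learning approaches the global maximum from every nondegenerate start. This boundary is exact: if two lengths, both at least $2K-2$, differ by two or more, then false maxima exist for suitable true parameters and proportions of the lengths. Already for two states the false maxima can be arbitrarily numerous or arbitrarily far below the global maximum. For two states and incompletely observed binary features with different distributions, nondegenerate false maxima are impossible with three features and possible with four.

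## 1. Description of the model

An object is in an unobservable state $k\in\{1,\dots,K\}$ with probability $\pi_k$. In the state $k$ its features are independent, and each of them equals 1 with probability $p_k$ and 0 otherwise. A *record* of length $j$ consists of $j$ features of one object. The length is independent of the state and of the features. It takes values in a finite set $\mathcal L$ of integers $j\ge2$ with probabilities $w_j>0$. We put $w_j=0$ outside $\mathcal L$ and $W_m=\sum_{j\ge m}w_j$.

The parameter $A=(\pi_k,p_k)_{k\le K}$ defines the measure $\nu=\sum_k\pi_k\delta_{p_k}$ on $[0,1]$. A record of length $j$ contains $i$ ones with probability

$$P(i|j)=\int b_{j,i}\,d\nu,\qquad b_{j,i}(p)=\binom ji p^i(1-p)^{j-i}. \tag{1}$$

The parameter is called *regular* if all $\pi_k$ are positive and the $p_k$ are distinct points of $(0,1)$. An asterisk marks the true values. Throughout, the true measure $\nu^*$ has at most $K$ atoms, all in $(0,1)$.

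Schlesinger [1] showed that with two states and two arbitrary features every nondegenerate stable point of self-learning is a global maximum of the likelihood. He left open more complex models, in particular those with more than two states. The aim of this article is to find where his conclusion ceases to be true in the model (1). The number of states turns out to be no obstacle. The obstacle is the pooling of records of different lengths: two populations of records, each free of false maxima, can produce false maxima together.

The closest earlier results are the following.

- For univariate Gaussian mixtures, false maxima exist if the weights are fixed [4] and are absent if the weights are free [5]. The case of one common length in Theorem 1 below is the binomial counterpart of [5]. The positive curvature of the gradient function at the fitted atoms is used there too.
- Counting sign changes in mixture problems is an older idea; see [6].
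- Two states with identically distributed binary features and one common length are studied in [7].
- The false maxima found in [8] for two Bernoulli products have a state of zero probability. All false maxima constructed below are regular.

Two questions are not settled here. The classification does not cover all sets $\mathcal L$ that contain lengths below $2K-2$. It also remains open whether Schlesinger's theorem holds for many *different* features that are all observed in every record.

## 2. Identifiability of the model

The probabilities $P(\cdot|j)$ determine the moments of $\nu$ of orders $0,\dots,j$, and conversely. By the Vandermonde determinant, two measures with at most $K$ atoms each coincide if their moments of orders $0,\dots,2K-1$ coincide. So $\nu^*$ is identifiable when $\max\mathcal L\ge2K-1$, as is well known [9]. This inequality holds in all examples of false maxima in the model (1) given below.

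## 3. The problem formulation and its solution

The function to be maximized is

$$F(A)=\sum_jw_j\sum_iP^*(i|j)\log P(i|j).$$

Its largest value $F^*$ is attained at the true parameter, and

$$F^*-F(A)=\sum_jw_j\sum_i d\big(P^*(i|j),P(i|j)\big),\qquad d(a,b)=a\log\frac ab-a+b. \tag{2}$$

A local maximum of $F$ with $F<F^*$ is called a *false maximum*.

When $F(A)$ is finite, all $P(i|j)$ are positive. Put $R=P^*/P$ and

$$D(p)=\sum_{j,i}w_j\big(R(i|j)-1\big)b_{j,i}(p),\qquad B(p)=\sum_{j,i}w_j\,j\,R(i|j)\,b_{j,i}(p).$$

The derivative of $F$ in the direction from $\nu$ to another probability measure $\nu'$ is $\int D\,d\nu'$. Also

$$\int D\,d\nu=0,\qquad \int D\,d\nu^*=\sum_{j,i}w_j\frac{(P^*(i|j)-P(i|j))^2}{P(i|j)}. \tag{3}$$

One step of self-learning [2, 3] replaces $\pi_k$ by $\pi_k(1+D(p_k))$ and $p_k$ by $T(p_k)$, where

$$T(p)=\frac1{B(p)}\sum_{j,i}w_j\,i\,R(i|j)\,b_{j,i}(p)=p+\frac{p(1-p)D'(p)}{B(p)}. \tag{4}$$

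The successive parameters are denoted $A^0,A^1,\dots$

Call $\nu$ *stationary* if $D=0$ at all its atoms and $D'=0$ at its atoms in $(0,1)$. A step never decreases $F$, and it increases $F$ unless $\nu$ is stationary. Every local maximum has a stationary measure. A regular local maximum is therefore a stable point of the algorithm.

**Theorem 1.** *Let $\max\mathcal L-\min\mathcal L\le1$. Then for any $K$, $w$ and $\nu^*$:*

*(a) every local maximum of $F$ on the closed parameter set is global;*

*(b) for every regular $A^0$ the values $F(A^t)$ converge to $F^*$. If also $\max\mathcal L\ge2K-1$, the measures $\nu^t$ converge weakly to $\nu^*$.*

**Theorem 2.** *Let $K\ge2$. Suppose that some $m\ge2K-2$ satisfies $W_{m+1}>0$ and*

$$\frac{(m+1)\,w_{m+1}}{W_{m+1}}<\frac{m\,w_m}{W_m}. \tag{5}$$

*Then for some regular true parameter the function $F$ has a regular false maximum.*

Together they give the main result.

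**Theorem 3.** *Let $K\ge2$ and $\min\mathcal L\ge2K-2$. The following statements are equivalent:*

*(i) $\max\mathcal L-\min\mathcal L\le1$;*

*(ii) for all $w$ and $\nu^*$ there is no false maximum;*

*(iii) for all $w$ and $\nu^*$, and every regular $A^0$, we have $F(A^t)\to F^*$.*

*If $\mathcal L$ consists of two lengths, the equivalence holds for each fixed $w$.*

*Proof.* Theorem 1 shows that (i) implies (ii) and (iii). If (i) fails, take $m=\min\mathcal L$. Then (5) holds for every $w$ if $m+1\notin\mathcal L$, and otherwise for small $w_{m+1}$. The resulting false maximum is a regular stable point, so (ii) and (iii) both fail. ∎

For $K=2$ the condition $\min\mathcal L\ge 2K-2$ is automatic. Thus the lengths 2 and 3 are always safe, while the lengths 2 and 4, in any proportion, are not.

The next two theorems show how serious the failure can be.

**Theorem 4.** *Let $K\ge2$ and $M\ge1$. For every sufficiently large integer $\Lambda$ the following holds. If $\mathcal L=\{\Lambda,\Lambda^2,\dots,\Lambda^{M+1}\}$ and $w_j$ is proportional to $1/j$, then for some regular true parameter there are at least $M$ regular false maxima with different measures $\nu$.*

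**Theorem 5.** *Let $K=2$ and take any regular true parameter. Let $\mu$ and $\sigma^2$ be the mean and the variance of $\nu^*$. Fix $0<\varepsilon<\sigma^2/(\mu^2+\sigma^2)$, and let $w_2=1-\varepsilon$ and $w_N=\varepsilon$. There is $c>0$ such that for all large $N$ the function $F$ has a regular false maximum with $F\le F^*-cN$.*

Theorems 2 and 4 use true models with very small probabilities. Theorem 5 shows that the phenomenon does not depend on them.

## 4. Lengths that differ by at most one

Let $\operatorname{var}$ denote the number of sign changes of a sequence, zeros being ignored. We use Descartes' rule [10, Part V] in two forms, counting zeros with multiplicity:

- A nonzero polynomial $\sum_ic_ib_{N,i}$ has at most $\operatorname{var}(c)$ zeros in $(0,1)$.
- A nonzero sum $\sum_la_lx_l^{\,y}$ with $0<x_1<x_2<\dots$ has at most $\operatorname{var}(a)$ real zeros $y$.

**Lemma 1.** *Let $\max\mathcal L-\min\mathcal L\le1$, and let $\nu$ be stationary with $F<F^*$. Then $\nu$ has fewer than $K$ atoms in $(0,1)$, and $D>0$ on $[0,1]$ outside the atoms of $\nu$. Moreover, $D''>0$ at each interior atom, $D'(0)>0$ if $0$ is an atom, and $D'(1)<0$ if $1$ is an atom.*

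*Proof.* Let $N=\max\mathcal L$, and let $I$ be the number of interior atoms. Since $P(1|N)>0$, we have $I\ge1$. By (3), $D\not\equiv0$.

Put $r_i=R(i|N)-1$. If $w_{N-1}>0$, put $s_i=R(i|N-1)-1$ for $0\le i<N$; otherwise put $s_i=0$. Let $s_{-1}=s_N=0$. Expressing the polynomials $b_{N-1,i}$ through the $b_{N,i}$ gives $D=\sum_ic_ib_{N,i}$, where

$$c_i=w_Nr_i+w_{N-1}\Big(\frac iN\,s_{i-1}+\frac{N-i}N\,s_i\Big). \tag{6}$$

A record of length $N-1$ can be continued by either 0 or 1. Hence, when $w_{N-1}>0$, each $s_i$ with $0\le i<N$ is a weighted mean of $r_i$ and $r_{i+1}$ with positive weights.

Let $\alpha=1$ if $0$ is an atom and $\alpha=0$ otherwise. Let $\beta=N-1$ if $1$ is an atom and $\beta=N$ otherwise. As $c_0=D(0)$ and $c_N=D(1)$, the $c_i$ vanish outside $[\alpha,\beta]$. Write the triples

$$(s_{i-1},\,r_i,\,s_i),\qquad i=\alpha,\dots,\beta,$$

one after another, and call the resulting sequence $\Sigma$. By (6), a nonzero $c_i$ has the sign of some member of its triple. So $\operatorname{var}(c)\le\operatorname{var}(\Sigma)$.

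Next, $\operatorname{var}(\Sigma)=\operatorname{var}(r_\alpha,\dots,r_\beta)$. Indeed, a weighted mean inserted between two numbers adds no sign change, so only the two ends need checking. If $\alpha=1$ and $w_{N-1}>0$, then $c_0=0$ makes $r_0$ a negative multiple of $s_0$. Since $s_0$ is a mean of $r_0$ and $r_1$, it has the sign of $r_1$. The other end is symmetric.

For $\alpha\le i\le\beta$ the number $r_i$ has the sign of $f(i)$, where

$$f(y)=\int_{(0,1)}p^y(1-p)^{N-y}\,d(\nu^*-\nu).$$

This exponential sum has at most $I$ negative and at most $K$ positive coefficients. It is nonzero because $c\ne0$. Let $Z(D)$ count the zeros of $D$ in $(0,1)$, and let $Z(f)$ count the real zeros of $f$. Stationarity gives

$$2I\le Z(D)\le\operatorname{var}(c)\le\operatorname{var}(\Sigma)\le Z(f)\le\min(2I,\;I+K-1). \tag{7}$$

So all these numbers equal $2I$, and $I<K$. In $(0,1)$ the polynomial $D$ has zeros of order exactly two at the atoms and no other zeros. It therefore keeps one sign, which is positive by (3).

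It remains to examine the endpoints. By (7), all zeros of $f$ lie strictly between $\alpha$ and $\beta$, so $r_\alpha\neq0$. If $c_\alpha$ were zero, the first triple would contain both signs. Deleting that triple would give $\operatorname{var}(c)\le2I-1$, contrary to (7). Thus $c_\alpha\ne0$, and $c_\alpha>0$ because $D\ge0$. This means $D(0)>0$ if $\alpha=0$, and $D'(0)>0$ if $\alpha=1$. The point $1$ is treated in the same way. ∎

*Proof of Theorem 1(a).* Suppose that $A$ is a false maximum, and apply Lemma 1.

An atom at $0$ or $1$ could be moved inward with a gain in $F$. So $\nu$ has only interior atoms, and fewer than $K$ of them. Hence some state has zero weight, or two states of positive weight have the same $p_k$.

In the first case, move the unused $p_k$ slightly to a point where $D>0$, and give it a small weight. This increases $F$.

In the second case, let $p_1=p_2=p$, and replace these values by $p+\pi_2\eta$ and $p-\pi_1\eta$. The probabilities (1) change by $O(\eta^2)$. So $F$ changes by

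$$\tfrac12\pi_1\pi_2(\pi_1+\pi_2)D''(p)\,\eta^2+O(\eta^3),$$

which is positive for small $\eta\ne0$. Both cases contradict local maximality. ∎

*Proof of Theorem 1(b).* We first show that $T'>0$ on $[0,1]$ whenever $F(A)$ is finite.

For $0<p<1$, regard the number $i$ of ones and the number $l=j-i$ of zeros as random, with probabilities proportional to $w_jR(i|j)b_{j,i}(p)$. Then

$$\frac{T}{1-T}=\frac{\mathbf E\,i}{\mathbf E\,l},\qquad \frac d{dp}\mathbf E\,g=\operatorname{Cov}\Big(g,\ \frac ip-\frac l{1-p}\Big).$$

Any two outcomes satisfy $(i-i')(l-l')\le0$, because their lengths differ by at most one. So $\operatorname{Cov}(i,l)\le0$. Therefore $\mathbf E\,i$ has a positive derivative and $\mathbf E\,l$ a negative one.

At the left end $T'(0)=\sum_jw_j\,j\,R(1|j)/B(0)>0$, and the right end is symmetric. Since $T(0)=0$, $T(1)=1$ and $1+D>0$, all iterates of a regular point are regular.

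For $\kappa>0$ put

$$V(A)=\prod_k\pi_k^{\kappa}\,p_k(1-p_k)\prod_{k<l}|p_k-p_l|.$$

Then $0<V(A^t)\le1$. Let $T[x,y]$ be the divided difference of $T$, with $T[x,x]=T'(x)$. One step increases $\log V$ by $\kappa S_1+S_2$, where

$$S_1=\sum_k\log(1+D(p_k)),\qquad S_2=\sum_{k<l}\log T[p_k,p_l]+\sum_k\log\big(T[0,p_k]\,T[p_k,1]\big).$$

These two functions, and the step itself, are continuous on the compact set $\{F\ge F(A^0)\}$.

Suppose that $\lim F(A^t)<F^*$, and let $\Omega$ be the set of limit points of the sequence $A^t$. A step does not increase $F$ at a point of $\Omega$. So its measure is stationary, and Lemma 1 gives $S_1\ge0$ on $\Omega$.

Consider a point of $\Omega$ with $S_1=0$. There every $p_k$ is an atom of $\nu$ and a fixed point of $T$. In $S_2$, the divided differences with distinct arguments equal 1. Those with equal arguments exceed 1, by (4) and Lemma 1. At least one has equal arguments, because there are fewer than $K$ interior atoms. Hence $S_2>0$ at this point.

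By compactness, $\kappa S_1+S_2$ has a positive minimum on $\Omega$ for large $\kappa$. Then $V(A^t)$ eventually grows geometrically, which is impossible. So $F(A^t)\to F^*$, and the last assertion follows from Section 2. ∎

## 5. Construction of false maxima

The false maxima contain a state that helps to explain the short records and is too extreme to explain the long ones. To isolate this effect, we let the other $K-1$ states produce ones very rarely.

Fix $m$ and $t>0$, and write $q=1-p$ and $\beta_j(p)=\sum_{i\ge m}b_{j,i}(p)$. For $u>0$ and $0<p\le1$ define

$$G(u,p)=\sum_{j\ge m}w_j\Big[(1+t)\binom jm\log\big(1+uq^{\,j-m}\big)-u\,p^{-m}\beta_j(p)\Big]. \tag{8}$$

Consider a rectangle $Q=[u_1,u_2]\times[a,b]$ with $u_1>0$ and $0<a<b\le1$. Call it a *trap* if no maximizer of $G$ over $Q$ lies on the sides $u=u_1$, $u=u_2$, $p=a$ or, when $b<1$, on the side $p=b$.

**Lemma 2.** *Let $K\ge2$, $m\ge2K-2$ and $W_{m+2}>0$. There is a family of regular true parameters, indexed by small $\varphi>0$, with the following property. For every trap $Q$ and all sufficiently small $\varphi$, the function $F$ has a regular false maximum whose largest atom lies in $(a,b)$.*

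*Proof.* Use the coordinates $(\gamma,x,u,p)$ given by

$$\nu=(1-\pi_K)\sum_{k<K}\gamma_k\delta_{\varphi x_k}+\pi_K\delta_p,\qquad \pi_K=u(\varphi/p)^m,\qquad\sum_{k<K}\gamma_k=1,$$

and put $M_i=\sum_k\gamma_kx_k^i$. Fix positive $\gamma_k^*$ and $0<x_1^*<\dots<x_{K-1}^*$ with $M_m^*=1$. The true parameter is $(\gamma^*,x^*,t,\psi)$, where $\psi=\varphi^{1/3}$.

Let $U$ be a small compact neighbourhood of $(\gamma^*,x^*)$. As $\varphi\to0$, the following expansions hold uniformly on $U\times Q$.

| | $P(i\mid j)$ | $P^*(i\mid j)$ |
|---|---|---|
| $i<m$ | $\binom ji\varphi^i\,(M_i+o(1))$ | $\binom ji\varphi^i\,(M_i^*+o(1))$ |
| $i=m$ | $\binom jm\varphi^m(M_m+uq^{j-m}+o(1))$ | $\binom jm\varphi^m(1+t+o(1))$ |
| $i>m$ | $\varphi^m(up^{-m}b_{j,i}(p)+o(1))$ | $o(\varphi^m)$ |

Put

$$H(u,p)=\sum_{j\ge m}w_j\Big[\binom jm d\big(1+t,\,1+uq^{j-m}\big)+up^{-m}\sum_{i>m}b_{j,i}(p)\Big].$$

This function is continuous and positive on $Q$, and $H+G$ is constant. The function $d$ is nonnegative, homogeneous of degree one and lower semicontinuous, and $d(a,b)\le(a-b)^2/b$.

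*Upper bound.* Take $(\gamma,x)=(\gamma^*,x^*)$ and fix $(u,p)\in Q$ with $p<1$. For $i<m$ we have $|P-P^*|=O(\varphi^m\psi^{i-m})$. The corresponding term of (2) is therefore

$$O\big(\varphi^m(\varphi/\psi^2)^{m-i}\big)=o(\varphi^m).$$

The table now gives $\varphi^{-m}(F^*-F)\to H(u,p)$. Consequently, any maximizers $A_\varphi$ of $F$ over $U\times Q$ satisfy

$$\limsup_{\varphi\to0}\ \varphi^{-m}\big(F^*-F(A_\varphi)\big)\le\min_QH. \tag{9}$$

*Location of the maximizers.* By (9), the terms of (2) with $i<m$ force $M_i\to M_i^*$ for $i\le m-1$. Since $m-1\ge2K-3$, Section 2 gives $(\gamma,x)\to(\gamma^*,x^*)$.

By lower semicontinuity of the remaining terms, every limit point of the coordinates $(u,p)$ of $A_\varphi$ minimizes $H$ over $Q$. As $Q$ is a trap, $A_\varphi$ is a local maximum on the whole parameter set for small $\varphi$. It is not global, because $\min_Q H>0$.

*Regularity.* It remains to exclude $p=1$. At such a point $\partial F/\partial p=\pi_KD'(1)$, and

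$$D'(1)=\sum_jw_j\,j\,\big(R(j|j)-R(j-1|j)\big). \tag{10}$$

The ratios $R(j|j)$ are bounded, by the table. For $j\ge m+2$ we have $P(j-1|j)=O(\varphi^{j-1})$, while $P^*(j-1|j)$ has order $\varphi^m\psi^{j-1-m}$. So $R(j-1|j)\to\infty$. Thus $D'(1)<0$ for small $\varphi$, and a decrease of $p$ would increase $F$. ∎

*Proof of Theorem 2.* Condition (5) implies $w_m>0$ and $w_{m+1}<W_{m+1}$, so $W_{m+2}>0$. Choose $t$ so that

$$\frac{(m+1)w_{m+1}}{mW_{m+1}}<\frac1{1+t}<\frac{w_m}{W_m}.$$

Then $t>0$. Conditioning on the position of the $m$-th one gives

$$p^{-m}\beta_j(p)=\sum_{s=0}^{j-m}\binom{m-1+s}{s}q^s.$$

Therefore

$$G(u,1)=(1+t)w_m\log(1+u)-uW_m,$$

$$\frac{\partial G}{\partial q}\Big|_{q=0}=u\big[(1+t)(m+1)w_{m+1}-mW_{m+1}\big]<0.$$

The first function has the unique maximizer $u_0=(1+t)w_m/W_m-1>0$. So $[u_0/2,\,2u_0]\times[1-\eta,\,1]$ is a trap for small $\eta$, and Lemma 2 applies. ∎

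*Proof of Theorem 4.* Take $m=2K-2$, $t=1$ and $c=4(m+1)$. Let $n\in\mathcal L$, and let $\Lambda$ be large.

First let $p=c/n$. From $\log(1+y)\le y$ we get

$$G(u,p)\le up^{-m}\sum_jw_j\big(2b_{j,m}(p)-\beta_j(p)\big).$$

For $j\ge n$ we have $b_{j,m+1}(p)\ge2b_{j,m}(p)$, so the bracket is at most $-\beta_j(p)/3$. The number $\beta_n(c/n)$ has a positive Poisson limit as $\Lambda\to\infty$.

For $j=n\Lambda^{-s}$ with $s\ge1$ we have $w_jb_{j,m}(p)\le w_nc^m\Lambda^{-s(m-1)}$. These terms sum to $O(w_n/\Lambda)$. Hence $G(u,c/n)<0$ for all $u>0$.

Now let $p=1/(4n)$ and $u=1$. For $j\le n$ we have $q^{j-m}\ge3/4$ and $\beta_j(p)\le\binom jmp^m$. For $j>n$ we use $\beta_j\le1$. Since $2\log(7/4)-1>0.1$,

$$G\Big(1,\frac1{4n}\Big)\ge0.1\,w_n\binom nm-\frac{(4n)^mw_n}{\Lambda-1}>0 .$$

Thus for $n=\Lambda,\dots,\Lambda^M$ the function $G$ is negative on both edges of the strip $c/(\Lambda n)\le p\le c/n$ and positive somewhere inside it. Uniformly in the strip, $G\to0$ as $u\to0$ and $G\to-\infty$ as $u\to\infty$. So each strip contains a trap. The strips have disjoint interiors, and one small $\varphi$ in Lemma 2 serves for all $M$ traps. ∎

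*Proof of Theorem 5.* Write $\nu=(1-\pi)\delta_a+\pi\delta_b$ and $\lambda(x,y)=x\log y+(1-x)\log(1-y)$. Let $F_2=\sum_iP^*(i|2)\log P(i|2)$, and put

$$g(\pi,a,b)=(1-\varepsilon)F_2+\varepsilon\log(1-\pi).$$

We work in the box $0\le\pi\le\bar\pi$, $|a-\mu|\le\delta$, $b_1\le b\le1$. Its constants are chosen as follows.

- The interval $[\mu-\delta,\mu+\delta]$ lies in $(0,1)$.
- The number $\bar\pi<1$ satisfies $g(\bar\pi,\mu,b)<g(0,\mu,b)$ for all $b$.
- For a fixed $x_0\in(\max_kp_k^*,\,1)$, the number $b_1\in(\mu+\delta,1)$ is so close to 1 that $\lambda(x,b)\le\lambda(x,a)-1$ in the box for all $x\le x_0$.

Under $P^*(\cdot|N)$ the event $i/N>x_0$ has exponentially small probability. On this event the second state adds $O(N)$ to $\log P(i|N)$, and off it only $O(e^{-N})$. Hence, uniformly in the box,

$$F=C_N+\varepsilon N\lambda(\mu,a)+g(\pi,a,b)+o(1),\qquad C_N=\varepsilon\sum_iP^*(i|N)\log\binom Ni. \tag{11}$$

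So the maximizers of $F$ over the box satisfy $a\to\mu$, and their limit points maximize $g(\cdot,\mu,\cdot)$.

Every maximizer of $g(\cdot,\mu,\cdot)$ has $\pi<\bar\pi$. It also has $\pi>0$: the value at $\pi=0$ does not depend on $b$, and at $\pi=0$, $b=1$ we have

$$\partial g/\partial\pi=(1-\varepsilon)\sigma^2/\mu^2-\varepsilon>0.$$

Finally, it has $b=1$. Indeed, $F_2$ is a concave function of the first two moments about $\mu$, and it is largest at $(0,\sigma^2)$. For our $\nu$ these moments are $\big(\pi(b-\mu),\,\pi(b-\mu)^2\big)$. Moving them slightly towards $(0,\sigma^2)$ increases $b$, decreases $\pi$ and does not decrease $F_2$. If $b<1$, this is an admissible increase of $g$.

Thus for large $N$ the maximizers over the box are local maxima of $F$. They have $b<1$, by (10): at $b=1$ the ratios $R(j|j)\le1/\pi$ are bounded, while $R(N-1|N)$ grows like $(\max_kp_k^*/a)^N$.

Lastly, $F^*\ge C_N+\varepsilon N\sum_k\pi_k^*\lambda(p_k^*,p_k^*)-\log2$. Comparison with (11) gives $F^*-F\ge cN$, because $x\mapsto\lambda(x,x)$ is strictly convex. ∎

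These false maxima are robust. In each proof, all maximizers of $F$ over a compact box are regular points interior to the box, so they are stable points. The step is continuous and does not decrease $F$. Therefore the part of the box where $F$ is close enough to its maximum is mapped into itself, and an open set of starts never leaves it. Also, the sample likelihood converges to $F$ uniformly on the box. So, almost surely, it too has a false maximum there for all large samples.

## 6. Features with different distributions

Now let $K=2$, and let each binary feature have its own two conditional probabilities. A record shows a random subset of the features, chosen independently of the state and of the feature values. The likelihood $F$ is again computed from the exact distribution. Call a parameter *nondegenerate* if all its probabilities lie in $(0,1)$ and every feature depends on the state.

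**Theorem 6.** *(a) For three features and any distribution of the observed subset, every nondegenerate stationary point of $F$ is a global maximum.*

*(b) Let there be four features, and let the subsets $\{1,2\}$, $\{3,4\}$, $\{1,2,3,4\}$ be observed with any positive probabilities that sum to one. Then for some nondegenerate true parameter there is a nondegenerate false maximum. At this maximum, as in the true model, every feature is more likely to equal 1 in the second state.*

*Proof.* (a) Let $\pi$ be the probability of the second state, and let $v=\pi(1-\pi)$. Let $e_a$ be $\sqrt v$ times the difference between the means of feature $a$ in the second and first states. The covariances are $e_ae_b$, and the joint central moment of the three features is $e_1e_2e_3(1-2\pi)/\sqrt v$.

Together with the three means, these are coordinates of the joint table. When $e_1e_2e_3\ne0$, they locally determine the seven parameters smoothly. So a stationary point in the parameters is stationary among all tables. Since $F$ is a concave function of the table, this point is a global maximum.

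(b) We follow Lemma 2 with $m=2$. In the true model each feature equals 1 with probability $\varphi$ in the first state and $\psi=\varphi^{1/3}$ in the second. The second state has weight $t(\varphi/\psi)^2$. In the fitted model these numbers are $\varphi x_a$, $p_a=1-q_a$ and $u\varphi^2$.

Outcomes with fewer than two, exactly two, and more than two ones have the orders shown in the three rows of the table. Outcomes with a single one force $x_a\to1$. With $w_S$ the probability of the subset $S$, the function (8) becomes

$$G=\sum_Sw_S\Big[(1+t)\sum_{\{a,b\}\subset S}\log\Big(1+up_ap_b\prod_{c\in S\setminus\{a,b\}}q_c\Big)-u\beta_S\Big].$$

Here $\beta_S$ is the probability of at least two ones in $S$ in the second state.

Let $w<1$ be the total probability of the two pairs, and take $1+t>1/w$. At $q=0$ we have $G=(1+t)w\log(1+u)-u$, with the unique maximizer $u_0=(1+t)w-1>0$.

The complete records contribute no terms of first order in $q$. So, if $S$ is the observed pair containing $a$,

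$$\frac{\partial G}{\partial q_a}(u_0,0)=w_S\,u_0\Big(1-\frac1w\Big)<0.$$

Hence $(u_0,0)$ is a strict local maximizer of $G$ on $\{q\ge0\}$. The first two steps in the proof of Lemma 2 now give a false maximum of $F$ near it.

Suppose that $p_a=1$ at this maximum, and consider $\varphi^{-2}\partial F/\partial q_a$. Its negative terms are bounded. The complete record whose only zero is feature $a$ contributes a positive term of order $\psi/\varphi\to\infty$. This contradicts maximality. So all $p_a<1$, and the maximum is nondegenerate. ∎

The results can be summarized as follows. They concern the exact distribution of the records in a correct model with binary features.

a) For identically distributed features, one length or two adjacent lengths guarantee the success of self-learning from every regular start, for any number of states.

b) For $K\ge2$, no other set of lengths, all at least $2K-2$, gives this guarantee for all proportions and all true parameters.

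c) For two states and different features, incomplete records can create a nondegenerate false maximum with four features, and cannot with three.
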